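# Offline Data for Safeguarding Reinforcement Learning Is All or Nothing: The Critical Control Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, He and Liu safeguard an arbitrary reinforcement learning (RL) agent on an unknown system by sampling the dynamics on a state-space grid, and they argue that the grid is necessary. This paper determines when it is. For Lipschitz degree two systems with control limits, we prove (i) a dichotomy: above a critical control rate no offline data are needed in any dimension $n$, while below it every safeguard needs $n^{(1-o(1))n}$ samples, even if it also learns online; (ii) bounds on the critical rate: with $m$ control-affine inputs it is $\Theta(m)$ for box limits and $\widetilde O(m)$ for all convex limits, and for non-affine dynamics it is governed by packing numbers of the control set; (iii) a separation: for worst-case convex limits, deterministic safeguards have critical rate $\widetilde\Theta(m^{3/2})$.

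## 1. Introduction

An RL agent that learns on hardware must respect state constraints throughout training. Energy-function-based methods enforce such constraints by overriding the agent with a control that dissipates energy (Liu and Tomizuka, 2014; Ames et al., 2017). Finding that control normally requires a dynamics model.

Zhao, He and Liu (2023) replace the model with transition samples. They assume that the system can brake at every state, record a braking control at each point of a grid, and fit a Gaussian process (GP). They identify the size of the grid as a limitation, and their appendix argues that it cannot be avoided. That argument concerns their own one-step certificate, computed from a model that is never updated.

A different line of work controls unknown systems by probing them online, provided the controller runs fast enough (Ornik et al., 2017; Capone et al., 2025). It does not determine how fast is necessary, or whether a moderate dataset could compensate for a slower controller.

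The main contribution of this paper is an answer to both questions. We first show that a moderate dataset cannot compensate: the data requirement jumps from zero to essentially the whole grid at one control rate. We then locate that rate, up to constants for box limits and up to logarithms for worst-case convex limits. The jump follows from a short simulation argument. Most of the work is in locating it, which requires tracking a drifting vector in an arbitrary norm from one scalar observation per step. Related work is discussed in Appendix A.

## 2. Problem Background

### 2.1 Notations

**Dynamics.** The state is $x=(d,v,y)\in\mathbb R^2\times[0,1]^n$. Here $d$ is the clearance from the constraint, $v$ is its rate of change, and $y$ describes the robot and its surroundings. The control lies in a known compact set $\mathcal U$. With sampling period $h$,
$$d_{t+1}=d_t+hv_t,\qquad v_{t+1}=v_t+h\,\alpha(y_t,u_t),\qquad y_{t+1}=g(x_t,u_t). \tag{1}$$
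Both $\alpha$ and $g$ are unknown. States are observed without noise.

**Safety Specification.** We require $d_t\ge0$ for all $t\ge0$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm over $\mathcal U$. The symbols $c_0,C$ denote positive absolute constants that may change between occurrences.

### 2.2 Preliminary

The constants in the following assumptions are known.

**Assumption 1 (Safe Control).** $|\alpha|\le G$, and $\max_u\alpha(y,u)\ge a>0$ for every $y$.

**Assumption 2 (Regularity).** $|\alpha(y,u)-\alpha(y',u)|\le L\|y-y'\|_1$ and $\|g(x,u)-y\|_1\le Vh$.

Assumption 1 is the braking assumption of Zhao et al. (2023). We keep $v$ as a separate unbounded coordinate, since the assumption cannot hold at a maximizer of $v$.

**Dependence on the Control.** We treat two classes of systems.

- *Lipschitz:* $\alpha(y,\cdot)$ is 1-Lipschitz for a known metric on $\mathcal U$. Let $K(r)$ be the largest number of controls at pairwise distance at least $r$.
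- *Affine:* $\mathcal U\subset\mathbb R^m$ is a convex body and $\alpha(y,\cdot)$ is affine.

**Control Rate.** In one step, $\alpha(y_t,\cdot)$ changes by at most $\theta=LVh$. The dimensionless control rate is
$$\rho=\frac a\theta=\frac{a}{LVh}.$$

### 2.3 Problem Formulation

A *safeguard with $N$ samples* first queries (1) at up to $N$ adaptively chosen state-control pairs. Online, it sees the full history and the agent's proposed controls, and chooses the controls to apply. It may randomize and use unlimited computation.

Its *risk at clearance $D>0$* is the supremum of $P(\exists t:d_t<0)$ over all systems in the class, all agents, and all initial states $(D,0,y_0)$. Let $R(n,N,D)$ be the infimum of this risk over safeguards.

Call the class *data-free* if
$$\inf_D\,\sup_n R(n,0,D)=0. \tag{2}$$
Thus the clearance must not grow with the dimension.

Fix all parameters except $V$. Decreasing $V$ shrinks the class, so (2) is monotone in $\rho$. The *critical rate* $\rho_{\rm prob}$ is the infimum of the rates at which (2) holds. Define $\rho_{\rm det}\ge\rho_{\rm prob}$ in the same way for deterministic safeguards, whose risk is always 0 or 1.

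**Challenges.** (1) *Offline stage:* a lower bound must cover every sampling design, model and safety index, combined with any online learning. (2) *Online stage:* the safeguard must find a braking control while the dynamics drift, and the drift may depend on its own earlier random choices.

## 3. Offline Data Requirement

We first establish the dichotomy (Theorem 1) and then locate the critical rates (Theorem 2).

### 3.1 All or Nothing

**Theorem 1 (Dichotomy).** *Consider either class.*

1. *If $\rho>\rho_{\rm prob}$, then for every $\delta>0$ there is a clearance at which risk at most $\delta$ is attainable with no offline samples, in every dimension.*
2. *If $\rho<\rho_{\rm prob}$, there is $\delta_0>0$ with the following property. For every clearance there is $n_0$ such that, in every dimension $n>n_0$, risk at most $\delta_0$ requires*
$$N\ \ge\ \delta_0\,(n-n_0)!\,\Big(\frac{L}{8G}\Big)^{n-n_0}. \tag{3}$$

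*The same holds for deterministic safeguards and $\rho_{\rm det}$.*

The proof is in Appendix C.1.

The bound (3) is essentially the size of a grid. A lattice of $\lceil nL/a\rceil^n$ points covers $[0,1]^n$ within 1-norm distance $a/(2L)$. At each lattice point, searching a fixed finite net of $\mathcal U$ finds a control with $\alpha\ge3a/4$. The control of the nearest lattice point then gives $\alpha\ge a/4$ everywhere. So below the critical rate the sample complexity is $n^{(1+o(1))n}$.

### 3.2 The Critical Rate

**Theorem 2 (Critical Rate).** *Let $\Lambda=\log(2mG/a)\log(2G/a)$. For the lower bounds, assume that $G\ge5a$ and that $m$, or $K(4a)$ in part (a), exceeds an absolute constant.*

*(a) In the Lipschitz class,*
$$c_0K(4a)\le\rho_{\rm prob}\le\rho_{\rm det}\le4K(a/4).$$

*(b) In the affine class with $\mathcal U$ a box,*
$$c_0m\le\rho_{\rm prob}\le\rho_{\rm det}\le96m.$$

*(c) In the affine class with any convex body $\mathcal U$,*
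$$\rho_{\rm prob}\le Cm\Lambda,\qquad\rho_{\rm det}\le320\,m^{3/2}.$$

*(d) There is a polytope $\mathcal U\subset\mathbb R^m$ with $m^3$ vertices whose affine class has*
$$\rho_{\rm det}\ge c_0\,m^{3/2}/\sqrt{\log m}.$$

The upper bounds follow from Theorem 3 below. The lower bounds are proved in Appendices C.7–C.9.

Part (a) gives $\Theta(K)$ for $K$ unrelated discrete controls. It gives $\Theta((L_u/a)^m)$, for fixed $m$, when $\alpha$ is $L_u$-Lipschitz in $u\in[0,1]^m$.

Parts (c) and (d) show what a probabilistic guarantee buys. Fix $G/a$ and take the polytope in (d). At rates between $\widetilde O(m)$ and $\widetilde\Omega(m^{3/2})$, an arbitrarily small risk needs no data, whereas a deterministic guarantee needs the grid.

## 4. Data-Free Safe Set Algorithm

A *path* is a sequence of functions $w_t$ on $\mathcal U$ that have the structure of the class and satisfy
$$|w_t|\le G,\qquad\max w_t\ge a,\qquad\|w_{t+1}-w_t\|_\infty\le\theta.$$
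Each $w_t$ may depend on everything that happened before $u_t$ is drawn. Along any trajectory of (1), $w_t=\alpha(y_t,\cdot)$ is a path, and the safeguard observes $r_t=w_t(u_t)=(v_{t+1}-v_t)/h$.

**Definition (Braking Rule).** A braking rule with *deficit* $H(\delta)$ chooses controls from past observations so that, on every path, with probability at least $1-\delta$,
$$\sum_{t<T}r_t\ \ge\ \frac{aT}2-H(\delta)\qquad\text{for all }T. \tag{4}$$

To a deficit $H$ we associate the safety index
$$\phi_H(d,v)=hq+\frac{q^2}{a}-d,\qquad q=(hH-v)_+.$$
Algorithm 1 (Appendix B) applies the agent's control whenever the bound $|\alpha|\le G$ already guarantees $\phi_H\le0$ at the next state. Otherwise it runs a braking rule. The $j$-th braking episode uses $H_j=H(\delta/(2j^2))$.

**Theorem 3 (Safety Without Offline Data).** *Braking rules exist under the following conditions.*

| Class | Rate | Deficit | Type |
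|---|---|---|---|
| Lipschitz | $\rho\ge4K(a/4)$ | $2GK(a/4)$ | deterministic |
| Affine, box | $\rho\ge96m$ | $3Gm$ | deterministic |
| Affine | $\rho\ge320m^{3/2}$ | $8Gm$ | deterministic |
| Affine | $\rho\ge Cm\Lambda$ | $CGm\Lambda\log(e/\delta)$ | randomized |

*Run Algorithm 1 with any of these rules, in any dimension and with any agent. If $\phi_{H_1}(d_0,v_0)\le0$, then $d_t\ge0$ for all $t$ with probability at least $1-\delta$. For the deterministic rules this holds surely.*

The proof is in Appendices C.2–C.6. The safeguard needs neither a backup controller nor knowledge of the input directions. For fixed $H$, as $h\to0$, it intervenes only when $d\le(-v)_+^2/a$. This is twice the stopping distance of a known system that brakes at $a$.

**Remark.** The rules apply to other safety indices too. Suppose the functions $\phi(x_t)-\phi(x_{t+1})$ of $u_t$ form a path. Then by (4), a rule started at $\phi\le-H$ keeps $\phi\le0$.

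## 5. Conclusion

For unknown Lipschitz dynamics, the control rate decides whether a safeguard needs a state-space grid or no offline data. The critical rate is governed by the control set and is independent of the state dimension.

Logarithmic gaps remain for worst-case convex limits, and we do not bound the cost of computing the coordinates used by the general convex rules. Observations are noise-free, as in Zhao et al. (2023). The lower bounds are worst-case over Lipschitz systems and do not address average risk under a particular GP prior.

## Appendix A. Related Work

The closest work falls into three groups.

1. **Certificates on a discretization.** Berkenkamp et al. (2017) and Zhao et al. (2023) check GP-based conditions on a grid and extend them by Lipschitz continuity. Our lower bounds make no assumption about the form of the certificate.

2. **Control from online data alone.** Ornik et al. (2017) identify control-affine dynamics locally by perturbing one input at a time inside a box. Our box rule refines their scheme with coordinate-dependent perturbation sizes. Verginis et al. (2021) require a sufficiently accurate estimate of the input matrix. Ray et al. (2024) assume its singular vectors are known, and show that some history is necessary. Capone et al. (2025) allow noise and need no backup controller, under a sampling condition that involves the GP information gain. That fast probing can replace a model is therefore known. To our knowledge, the optimal rates, the dichotomy and the separation are new.

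3. **Limits of feedback and tracking.** Xie and Guo (2000) and Guo (2002) give uncertainty thresholds for stabilizing scalar systems with a known input channel. Slivkins and Upfal (2008) and Cheung et al. (2019) study regret in drifting bandits.

Several proof ideas are borrowed. Revisiting an action once drift makes it plausible again appears in Slivkins and Upfal (2008). The residual correction (8) has the form used by Hanzely et al. (2018). The selection step in C.6 is due to Nemirovski and Yudin (1983). Lemma 8 uses the random-polytope method of Gluskin (1981) and Szarek (1983). Hiding a good action among nearly orthogonal ones follows Du et al. (2020).

## Appendix B. Algorithm

**Algorithm 1: Data-Free Safe Set Algorithm**

*Offline stage:* take no samples, and set $j=1$.

*Online stage:* at each time $t$,

1. If $\phi_{H_j}(d_t+hv_t,\ v_t-hG)\le0$, end any running episode and apply the agent's control.
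2. Otherwise, if no episode is running, start a fresh copy of the braking rule as episode $j$ and increase $j$ by one. Apply the next control of the running episode.

## Appendix C. Theoretical Details

### C.1 Proof of Theorem 1

Part 1 follows from the definition and monotonicity. For part 2, let $3\delta_0>0$ be the left side of (2). Given $D$, choose $n_0$ with $R(n_0,0,D)>2\delta_0$, and put $j=n-n_0$.

Take a maximal set $z_1,\dots,z_M\in[0,1]^j$ with pairwise 1-norm distances at least $4G/L$. Balls of that radius around these points cover the cube, and each has volume $(8G/L)^j/j!$. Hence $M\ge j!\,(L/8G)^j$. At any $z$, at most one of the functions
$$\chi_i(z)=\big(1-L\|z-z_i\|_1/(2G)\big)_+$$
is positive.

Lift a system $(\alpha,g)$ of dimension $n_0$ to dimension $n$ by
$$\alpha_i(y,z,u)=a+\chi_i(z)\big(\alpha(y,u)-a\big),\qquad g_i=\big(y+\chi_i(z)(g-y),\ z\big).$$
The lift belongs to the class, because $|\alpha-a|\le2G$. At $z=z_i$ it reproduces the given system. Where $\chi_i=0$ it equals the *baseline* system, which has $\alpha\equiv a$ and constant $(y,z)$.

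Given an $N$-sample safeguard in dimension $n$, build a zero-sample safeguard in dimension $n_0$ as follows. Simulate its offline stage on the baseline system, draw $i$ uniformly, and run its online stage on the states $(x_t,z_i)$.

With probability at least $1-N/M$, no simulated query has $\chi_i>0$. In that case the execution coincides with an execution on the $i$-th lift. So the risk increases by at most $N/M$. This gives $\delta_0+N/M>2\delta_0$, and (3) follows.

For a deterministic safeguard with $N<M$, choose an index $i$ that no query touches. The resulting safeguard is deterministic and its risk is no larger. ∎

### C.2 From Braking Rules to Safety

Suppose an episode starts at $(d,v)$ and satisfies (4). After $t$ steps the velocity is at least $-q+hat/2$. The clearance during the episode is therefore at least
$$d-h\sum_{t\ge0}(q-hat/2)_+\ \ge\ d-hq-q^2/a=-\phi_H(d,v).$$

Since $\phi_H$ is nonincreasing in $v$, a passed test gives $\phi_{H_j}\le0$ at the next state, and in particular $d\ge0$. Episode $j$ starts either at time zero or right after a passed test. So it starts with $\phi_{H_j}\le0$, and it is safe whenever (4) holds. The failure probabilities sum to at most $\sum_j\delta/(2j^2)<\delta$. ∎

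It remains to construct the four rules.

### C.3 The Lipschitz Rule

Take an $a/4$-net $u^1,\dots,u^K$ with $K\le K(a/4)$. At every time, some net point has $w_t(u^i)\ge3a/4$.

Maintain counters $b_i$, initially zero. At each step, play some $u^i$ with $b_i=0$ and set $b_i=(3a/4-r_t)_+$. Then replace every $b_j$ by $(b_j-\theta)_+$.

By induction, $b_j\le(3a/4-w_t(u^j))_+$ at the start of step $t$. So a zero counter always exists, and the counters sum to at most $2GK$. In each step their sum gains $(3a/4-r_t)_+$ and loses at most $K\theta\le a/4$. Thus
$$\sum_{t<T}(3a/4-r_t)\le aT/4+2GK,$$
which is (4). ∎

### C.4 The Box Rule

In the affine class, let $c_t$ be the slope of $w_t$. Applying $u$ and then $u'$ gives
$$r_t-r_{t+1}=\langle c_t,u-u'\rangle+\nu,\qquad|\nu|\le\theta. \tag{5}$$

Normalize $\mathcal U=[-1,1]^m$. The rule works in sweeps of $2m$ steps and keeps an estimate $\hat c$, initially zero. In a sweep, let $z=\operatorname{sign}\hat c$ with $\operatorname{sign}0=1$, and let $\eta_i=\min\{1,4\theta/|\hat c_i|\}$.

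For each $i$, apply $z$, and then apply $z$ with coordinate $i$ replaced by $(1-\eta_i)z_i$. The new estimate $\hat c_i'$ is the observed difference (5) multiplied by $z_i/\eta_i$. Its error at the time of measurement is at most $\theta/\eta_i\le\theta+|\hat c_i|/4$.

Let $c$ and $c'$ be the slopes at the start of this sweep and the next. Let $\Gamma_i$ be the total variation of coordinate $i$ between these times, so that $\sum_i\Gamma_i\le2m\theta$. Put
$$E_i=\big(|\hat c_i-c_i|-|c_i|/2\big)_+,\qquad E=\sum_iE_i.$$
Then $|c_i|/2-E_i\le|\hat c_i|\le3|c_i|/2+E_i$, and so
$$|\hat c_i'-c_i'|\le\Gamma_i+\theta+\tfrac38\big(|c_i'|+\Gamma_i\big)+E_i/4.$$
Hence $E'\le E/4+4m\theta$. The first sweep has $\hat c=0$ and gives $E'\le3m\theta$. Therefore $E\le6m\theta$ in all later sweeps.

If $z_ic_i<0$, then $|c_i|\le2E_i$. So $z$ is within $4E$ of optimal for the slope $c$. A perturbation loses a further $\eta_i|c_i|\le8\theta+2E$ at most, and drift within the sweep loses at most $4m\theta$. After the first sweep, therefore, $r_t\ge a-48m\theta\ge a/2$. The first sweep contributes a deficit of at most $2m(G+a/2)\le3Gm$. ∎

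### C.5 Convex Limits: Reduction to Estimation

For a convex body $Q\subset\mathcal U$, define the norm
$$\|c\|=\max_{u,u'\in Q}\langle c,u-u'\rangle.$$
Its dual norm $\|\cdot\|_*$ has unit ball $Q-Q$. Along a path, slopes have norm at most $2G$ and move by at most $2\theta$ per step.

A *$(W,p)$-probe* is a procedure that, given any $Q$, applies $W$ controls from $Q$ and returns $\hat c$. On every path it must achieve $\|\hat c-c\|\le a/64$ with probability at least $1-p$, where $c$ is the slope at its last step.

**Lemma 4.** *A $(W,p)$-probe with $\theta W\le a/96$ and $p\le a/(64G)$ yields a braking rule with deficit $4GW(2+\log(1/\delta))$. A deterministic probe with $p=0$ yields a deterministic rule with deficit $4GW$.*

*Proof.* Put $s=a/8$. Run an *initial* probe on $Q=\mathcal U$. After each probe, run the next one on
$$Q'=\Big\{u\in\mathcal U:\langle\hat c,u\rangle\ge\max_{\mathcal U}\langle\hat c,\cdot\rangle-s\Big\},$$
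which is again a convex body. If a non-initial probe observes $r_t<3a/4$, abort it and restart with an initial probe.

Let $\Delta=\max w-w$ at the last step of a probe, and let $u^*$ be a maximizer of $w$. Suppose that the probe succeeds and that $\{\Delta\le s/2\}\subset Q$. The inclusion always holds for an initial probe.

Put $\hat\Delta(u)=\langle\hat c,u^*-u\rangle$. On $\{\Delta\le s/2\}$ we have $|\hat\Delta-\Delta|\le s/8$. Both functions are linear along rays from $u^*$, so
$$|\hat\Delta-\Delta|\le\max\{s/8,\ \Delta/4\}\quad\text{on }\mathcal U.$$
Thus $\min\hat\Delta\in[-s/8,0]$, and
$$\{\Delta\le2s/3\}\subset Q'\subset\{\Delta\le4s/3\}.$$

During the next probe, $\Delta$ changes by at most $2\theta W\le s/6$. Throughout that probe, therefore, $\{\Delta\le s/2\}\subset Q'\subset\{\Delta\le3s/2\}$, and $r_t>3a/4$. By induction, every restart is preceded by a failed completed probe since the previous restart.

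Let $F$ count the failed probes completed before time $T$. At most $2W(F+1)$ steps have $r_t<3a/4$, and each falls short by at most $2G$. Hence
$$\sum_{t<T}r_t\ge3aT/4-4GW(F+1). \tag{6}$$
This proves the deterministic claim.

In general, let $F_i$ count the failures among the first $i$ probes started. Then $\exp(F_i-2pi)$ is a supermartingale. At most $2T/W+1$ probes start before $T$, because each aborted probe follows a completed one. By Ville's maximal inequality, with probability at least $1-\delta$,
$$F\le2p(2T/W+1)+\log(1/\delta)\quad\text{for all }T.$$
Substitute this into (6) and use $16Gp\le a/4$. ∎

**A deterministic probe.** By John's theorem, there are linear coordinates in which $Q-Q$ lies between the Euclidean balls of radii $1$ and $\sqrt m$. Then $|c|\le\|c\|\le\sqrt m\,|c|$.

In round $i=1,\dots,m$, apply two controls whose difference is the $i$-th basis vector, and let $\hat c_i$ be the observed difference (5). The vector $\hat c-c$ is a sum of two kinds of terms:

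- the vector of errors $\nu$, which has length at most $\theta\sqrt m$;
- for each round, minus the slope increment over that round, projected onto the coordinates measured so far. Each such vector has length at most $4\theta$.

So $\|\hat c-c\|\le5\theta m^{3/2}$. For $\rho\ge320m^{3/2}$, Lemma 4 with $W=2m$ gives the third rule. ∎

### C.6 The Randomized Probe

Let $\gamma$ be a standard Gaussian vector. We use the theorem of Figiel, Tomczak-Jaegermann, Lewis and Pisier (Pisier, 1989, Chapters 2–3): *every norm on $\mathbb R^m$ admits linear coordinates in which*
$$\ell\,\ell_*\le Cm\log(2m),\qquad\text{where }\ \ell^2=\mathbb E\|\gamma\|^2,\quad\ell_*^2=\mathbb E\|\gamma\|_*^2. \tag{7}$$
We work in these coordinates. Note that $|c|\le\ell_*\|c\|$, because $|\langle\gamma,c\rangle|\le\|\gamma\|_*\|c\|$.

The next lemma handles drift that reacts to earlier controls.

**Lemma 5.** *Let each $\gamma_t$ be standard Gaussian and independent of the past, and let $e_t$ be predictable. For any norm $\mathsf N$ and any finite sum,*
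$$\mathbb E\,\mathsf N\Big(\sum_t(\gamma_t\gamma_t^\top-I)e_t\Big)\le10\,\mathbb E\,\mathsf N(\gamma)\Big(\sum_t\mathbb E|e_t|^2\Big)^{1/2}.$$

*Proof.* First take predictable scalars $\beta_t$. Put $\tau_t=\sum_{i\le t}\beta_i^2$, with final value $\tau$. For $j\in\mathbb Z$ define
$$I_j=\{t:2^{j-1}<\tau_t\le2^j\},\qquad S_j=\sum_{t\in I_j}\beta_t\gamma_t.$$
Membership in $I_j$ is predictable. On $\{I_j\ne\emptyset\}$, condition on the history just before the first Gaussian of this group is drawn.

Add to $S_j$ a fresh standard Gaussian multiplied by $(2^j-\sum_{I_j}\beta_t^2)^{1/2}$. The total conditional variance is now the constant $2^j$, so the characteristic-function martingale shows that the result has law $N(0,2^jI)$. Jensen's inequality gives
$$\mathbb E\,\mathsf N(S_j)\le2^{j/2}P(\tau>2^{j-1})\,\mathbb E\,\mathsf N(\gamma).$$
Summing over $j$ yields
$$\mathbb E\,\mathsf N\Big(\sum_t\beta_t\gamma_t\Big)\le5\,\mathbb E\,\mathsf N(\gamma)\,(\mathbb E\tau)^{1/2}.$$

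Now let $\tilde\gamma_t$ be standard Gaussians independent of everything else. By Jensen's inequality, replacing $I$ with $\tilde\gamma_t\tilde\gamma_t^\top$ cannot decrease the expectation in the lemma. The vectors $\gamma_t^\pm=(\gamma_t\pm\tilde\gamma_t)/\sqrt2$ are independent standard Gaussians, and
$$(\gamma_t\gamma_t^\top-\tilde\gamma_t\tilde\gamma_t^\top)e_t=\langle\gamma_t^-,e_t\rangle\gamma_t^++\langle\gamma_t^+,e_t\rangle\gamma_t^-.$$
Apply the scalar bound to each of the two sums, revealing the Gaussian in the coefficient first. ∎

**Proposition 6.** *If $\rho\ge Cm\Lambda$, there is a $(W,\ a/(64G))$-probe with $W=O(m\Lambda)$ and $\theta W\le a/1000$.*

*Proof.* We first predict the slope accurately in the Euclidean norm. Averaging the prediction residuals then gives accuracy in $\|\cdot\|$.

**Measurements.** In this proof, $t$ counts rounds of two steps, and $c_t$ is the slope at the start of round $t$. Thus $\|c_{t+1}-c_t\|\le4\theta$.

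Draw $\gamma_t$ and apply $u,u'\in Q$ with $u-u'=\gamma_t/\|\gamma_t\|_*$. Rescaling (5) gives
$$Y_t=\langle\gamma_t,c_t\rangle+\nu_t,\qquad|\nu_t|\le\theta\|\gamma_t\|_*.$$
Given a prediction $\tilde c_t$ made before round $t$, put $e_t=c_t-\tilde c_t$ and compute
$$X_t=\tilde c_t+\gamma_t\big(Y_t-\langle\gamma_t,\tilde c_t\rangle\big)=c_t+(\gamma_t\gamma_t^\top-I)e_t+\gamma_t\nu_t. \tag{8}$$

**Prediction.** Let $k$ be the least power of two that is at least $16(m+2)$. In the first $k$ rounds, set $\tilde c_t=0$.

In later rounds, let $\bar X_i$ and $\bar c_i$ be the averages of $X$ and $c$ over the preceding $i$ rounds. Let $\Pi_i$ be the Euclidean projection onto $\{c:\|c\|\le i\theta\}$. Set
$$\tilde c_t=\bar X_k+\sum_{i=2,4,8,\dots,k}\Pi_i(\bar X_{i/2}-\bar X_i).$$
The true slopes satisfy the matching identity
$$c_{t-1}=\bar c_k+\sum_{i=2,4,8,\dots,k}(\bar c_{i/2}-\bar c_i),\qquad\|\bar c_{i/2}-\bar c_i\|\le i\theta.$$

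**Euclidean error.** Let $\sigma^2$ be the largest value of $\mathbb E|e|^2$ over the preceding $k$ rounds, and put $\sigma_0=\theta\sqrt k\,\ell_*$.

The noise $\xi_i=(\bar X_{i/2}-\bar X_i)-(\bar c_{i/2}-\bar c_i)$ is a signed average of the noise terms in (8) over $i$ rounds. By Lemma 5,
$$\mathbb E\|\xi_i\|_*\le10\,\ell_*\sigma/\sqrt i+\theta\ell_*^2.$$
Let $\zeta_i=\Pi_i(\bar X_{i/2}-\bar X_i)-(\bar c_{i/2}-\bar c_i)$. The optimality condition for the projection gives $|\zeta_i|^2\le\langle\xi_i,\zeta_i\rangle\le2i\theta\|\xi_i\|_*$. Hence
$$\mathbb E|\zeta_i|^2\le\sqrt{i/k}\,\big(20\sigma\sigma_0+2\sigma_0^2\big).$$

Three other terms contribute to $e_t$. Their root mean square lengths are bounded as follows.

- The martingale part of $\bar X_k-\bar c_k$ contributes at most $\sigma\sqrt{(m+1)/k}\le\sigma/4$, by orthogonality.
- Its part involving $\nu$ contributes at most $\theta\sqrt{m+2}\,\ell_*\le\sigma_0$, since $\mathbb E\big[|\gamma|^2\|\gamma\|_*^2\big]=(m+2)\ell_*^2$.
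- The lag $c_t-c_{t-1}$ contributes at most $4\theta\ell_*\le\sigma_0$.

The sum of $(i/k)^{1/4}$ over dyadic $i\le k$ is less than 7. Therefore
$$(\mathbb E|e_t|^2)^{1/2}\le\sigma/4+2\sigma_0+7\sqrt{20\sigma\sigma_0+2\sigma_0^2}\le\sigma/2+1000\sigma_0.$$

Divide the rounds into blocks $0,1,2,\dots$ of length $k$. In block 0, $|e_t|\le2G\ell_*$. By induction on $t$, every round in block $B$ satisfies
$$(\mathbb E|e_t|^2)^{1/2}\le2^{1-B}G\ell_*+2000\sigma_0. \tag{9}$$

**Error in $\|\cdot\|$.** Let $\bar X$ and $\bar c$ be the averages over block $B$. Lemma 5, together with (8) and (9), gives
$$\mathbb E\|\bar X-\bar c\|\le\frac{10\ell}{\sqrt k}\big(2^{1-B}G\ell_*+2000\sigma_0\big)+\theta\ell\ell_*\le C\ell\ell_*\big(\theta+2^{-B}G\big).$$
By (7) and the assumption on $\rho$, this is at most $a/5000$ for some $B=O(\log(2mG/a))$. So $\|\bar X-\bar c\|\le a/500$ with probability at least $9/10$.

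**Confidence.** Repeat the whole procedure $J=O(\log(2G/a))$ times. The total length is $W=2k(B+1)J=O(m\Lambda)$. Taking the constant in the rate condition large enough gives $\theta W\le a/1000$. Every $\bar c$ is then within $a/500$ of the final slope.

The success probability of each repetition holds conditionally on the past. By Azuma's inequality, with probability at least $1-a/(64G)$, more than half of the outputs lie within $a/250$ of the final slope.

Return an output that lies within $2a/250$ of more than half of the outputs, if one exists. On the event above, one exists, and its error is at most $3a/250<a/64$. ∎

Lemma 4 now gives the fourth rule, which completes the proof of Theorem 3.

### C.7 From Hard Paths to Collisions

Put $k_0=\lceil12\rho\rceil$, $T=4k_0$, and
$$\lambda_t=\min\{1,\ t/k_0,\ (T-t)/k_0\}.$$

A *trap* is a sequence $\tilde w_0,\dots,\tilde w_{T-1}$ with the structure of the class that satisfies three conditions:

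- $|\tilde w_t|\le5a$;
- $\|\tilde w_{t+1}-\tilde w_t\|_\infty\le\theta/2$;
- one control $u^*$ has $\tilde w_t(u^*)\ge a$ for all $t$.

A strategy plays against the trap by observing the path $w_t=a+\lambda_t(\tilde w_t-a)$. This path starts at the constant $a$ and returns to it at time $T$. Its increments are at most $6a/k_0+\theta/2\le\theta$.

**Lemma 7.** *Suppose some distribution over traps forces $\mathbb E\,\tilde w_t(u_t)\le-a/2$ for all $t$ and all strategies. Then $\sup_nR(n,0,D)=1$ for every $D$, so $\rho\le\rho_{\rm prob}$. If instead each deterministic strategy admits a trap with $\tilde w_t(u_t)\le-a/2$ for all $t$, then $\rho\le\rho_{\rm det}$.*

*Proof.* Concatenate the paths of $b$ independent traps. Interpolate linearly in time, and continue with the constant $a$. The common control $u^*$ of each trap ensures that every interpolant has maximum at least $a$.

In dimension $n=\lceil bTVh\rceil$, define
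$$\alpha(y,\cdot)=w_{\|y\|_1/(Vh)}.$$
Let $g$ add $Vh/n$ to each coordinate of $y$, truncating at 1. This system satisfies Assumptions 1 and 2. From $y_0=0$ it presents the concatenated path, whatever controls are applied. Fix an agent that proposes a constant control.

Let $Z_i$ be the sum of $r_t$ over trap $i$, so that $|Z_i|\le TG$. Since $\sum_t\lambda_t=3k_0$,
$$\mathbb E[Z_i\mid\text{past}]\le4k_0a-\tfrac32a\cdot3k_0=-k_0a/2.$$
By (1),
$$d_{bT}\le D+h^2\Big(T\sum_{i=1}^b(b-i)Z_i+bT^2G\Big).$$
The conditional means in the sum add up to at most $-k_0ab(b-1)/4$. Its martingale part has variance $O(b^3)$. By Chebyshev's inequality, $P(d_{bT}\ge0)\to0$ as $b\to\infty$, uniformly over safeguards. The worst-case risk is at least this average risk.

For a deterministic safeguard, choose the traps one after another against it. Then $Z_i\le-k_0a/2$ for every $i$, and $d_{bT}<0$ for large $b$. ∎

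### C.8 Lower Bounds in Theorem 2(a) and (b)

**Lipschitz class.** Draw $u^*$ uniformly from $K=K(4a)$ controls at pairwise distance at least $4a$. Use the time-independent trap
$$\tilde w(u)=-a+\big(2a-\operatorname{dist}(u,u^*)\big)_+.$$
Until the strategy enters the open ball of radius $2a$ around $u^*$, its observations do not depend on $u^*$. These balls are disjoint, so it enters with probability at most $T/K$. For $\rho=c_0K$ we have $T\le K/4$, and hence $\mathbb E\,\tilde w(u_t)\le-a/2$. Lemma 7 applies.

**Box.** Normalize $\mathcal U=m^{-1/2}[-1,1]^m$, so that $|u|\le1$. Draw $\xi$ uniformly from the unit sphere and put $\tilde w(u)=-a+4a\langle\xi,u\rangle$.

Reveal to the strategy all earlier values $\langle\xi,u_i\rangle$. Let $P_t$ project onto the span of the earlier controls. By rotational invariance, the conditional mean of $\xi$ is $P_t\xi$, and $\mathbb E|P_t\xi|^2\le t/m$. For $\rho=c_0m$ we have $T\le m/256$, so
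$$\mathbb E\,\tilde w(u_t)\le-a+4a\sqrt{t/m}\le-3a/4.$$

The function $\tilde w$ is a trap when $\|\xi\|_1\ge\sqrt m/2$. For large $m$ this fails with probability at most $1/24$, because $\|\xi\|_1/\sqrt m\to\sqrt{2/\pi}$ in probability. When it fails, replace $\tilde w$ by the constant $a$. This raises the expectation by at most $6a/24$, so Lemma 7 applies. ∎

### C.9 Proof of Theorem 2(d)

Put $\varepsilon=5\sqrt{(\log m)/m}$. Given unit vectors $u^1,\dots,u^{m^3}$ and an orthogonal projection $P$, call an index $i$ *good for $P$* if
$$\langle Pu^i,u^i\rangle\ge1/4\qquad\text{and}\qquad|\langle Pu^i,u^j\rangle|\le2\varepsilon\quad\text{for all }j\ne i.$$
Otherwise call it *bad*.

**Lemma 8.** *For large $m$, the vectors can be chosen so that every orthogonal projection of rank $\lceil m/2\rceil$ has fewer than $3m^2$ bad indices.*

*Proof.* Draw the vectors independently and uniformly from the sphere. By the volume bound, the projections of this rank contain a $1/m$-net in operator norm of size at most $(3m)^{m^2}$.

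Suppose some $P$ has $3m^2$ bad indices, and let $P'$ be a net point within $1/m$ of it. Each of these indices $i$ has a partner $j(i)\ne i$ such that
$$\langle P'u^i,u^i\rangle<1/3\qquad\text{or}\qquad|\langle P'u^i,u^{j(i)}\rangle|>\varepsilon. \tag{10}$$
The graph with edges $\{i,j(i)\}$ has at most one cycle in each component, so it is 3-colorable. Hence there is a set $S$ of $m^2$ such indices with $j(S)\cap S=\emptyset$.

Fix $P'$, $S$ and the partners, and condition on the vectors outside $S$. The events (10) for $i\in S$ are then independent. By concentration on the sphere, each has probability at most
$$e^{-c_0m}+2e^{-m\varepsilon^2/2}\le m^{-8}.$$
There are at most $m^{6m^2}$ choices of $S$ and its partners. The union bound is $(3m\cdot m^6\cdot m^{-8})^{m^2}<1$. ∎

Let $\mathcal U$ be the convex hull of these vectors, which almost surely has nonempty interior. Put $k=\lfloor m/4\rfloor$ and
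$$\rho=\frac{k}{64\varepsilon}\ge c_0\,\frac{m^{3/2}}{\sqrt{\log m}}.$$

Fix a deterministic strategy. Let $z_0,\dots,z_{T-1}$ be the controls it applies when it observes $r_t=a-2a\lambda_t$. Divide them into consecutive blocks of length $k$, numbered from 0.

For $q=0,\dots,\lceil T/k\rceil$, choose an orthogonal projection $P_q$ of rank $\lceil m/2\rceil$ that annihilates the controls in blocks $q-1$ and $q$. This is possible because $2k\le\lfloor m/2\rfloor$.

There are $O(\sqrt m)$ such projections, so by Lemma 8 some index $i$ is good for all of them. Define
$$c^{(q)}=\frac{2a\,P_qu^i}{\langle P_qu^i,u^i\rangle}.$$
Then $\langle c^{(q)},u^i\rangle=2a$, and $|\langle c^{(q)},u^j\rangle|\le16a\varepsilon$ for $j\ne i$.

Let $c_t$ equal $c^{(q)}$ at time $qk$ and interpolate linearly between these times. Put $\tilde w_t(u)=-a+\langle c_t,u\rangle$. Checking the vertices of $\mathcal U$ gives $\tilde w_t(u^i)=a$, $|\tilde w_t|\le3a$, and
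$$\|\tilde w_{t+1}-\tilde w_t\|_\infty\le32a\varepsilon/k=\theta/2.$$
So this sequence is a trap.

Both $c^{(q)}$ and $c^{(q+1)}$ are orthogonal to the controls in block $q$. Therefore $\tilde w_t(z_t)=-a$ for all $t$. By induction, the strategy does observe $a-2a\lambda_t$ and does apply $z_t$. Lemma 7 gives $\rho_{\rm det}\ge\rho$. ∎
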